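# Sharp Uniqueness Conditions for Robust Additively Coupled Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider games in which each user is affected by an additive function of the other users' strategies, and guards against the worst error, within a Euclidean ball, in its observation of that function. Parsaeefard, Sharafat and van der Schaar stated that the $P$-matrix condition which makes the nominal Nash equilibrium (NE) unique also makes the robust Nash equilibrium (RNE) unique. We show that this is false and find the condition that replaces it. For smooth utilities that are strongly concave in the strategy and convex in the observation, the RNE is unique when an explicit matrix of curvature bounds and couplings has spectral radius below one. For all data with spectral radius above one, some game has several RNEs. For power control with spectral masks, the RNE is unique whenever the matrix of largest normalized cross gains has spectral radius at most $\sqrt3/2$, whatever the noise levels, budgets and uncertainty radii. No larger constant is valid for all numbers of users and sub-channels. Under weak coupling, we also compare strategies and utilities at the RNE and the NE, and prove convergence of distributed algorithms.

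**Index Terms.** Robust game theory, resource allocation, water-filling, worst-case optimization.

## I. Introduction

When the links of a communication network allocate their resources independently, the operating point is an equilibrium of a non-cooperative game. Such a network is predictable only if the equilibrium is unique and can be reached by local updates.

With exact observations, these questions are well understood. A $P$-matrix condition on the second derivatives of the utilities gives uniqueness and convergence [2], [3]. For power control in interference channels [4], it suffices that the matrix $M$ of largest normalized cross gains has spectral radius $\rho(M)<1$ [5], [6]. This condition does not involve the signal-to-noise ratio (SNR).

Observations are rarely exact, and in robust game theory [7], [8] each user maximizes its worst-case utility. Parsaeefard, Sharafat and van der Schaar [1] applied this approach to additively coupled games (ACGs), with each user's error confined to a Euclidean ball. Their main result [1, Theorem 2] draws three conclusions from the nominal $P$-matrix condition. The RNE is unique, its social utility is at most that of the NE, and its distance from the NE is at most the norm of the radii divided by a strong monotonicity constant.

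Other work uses different models of uncertainty. For power control, [9] treats uncertain cross gains and [10] treats uncertain interference levels. Both obtain uniqueness for uncertainty sets that split across sub-channels, under conditions that tighten as the sets grow. The norm-ball model is posed in [10], but is replaced by intervals because its best response has no closed form. Feik et al. [11] prove existence in aggregative games with an uncertain aggregate, and leave the convergence of their algorithm open. Velasevic, Lanzetti and Mazumdar [12] give a sufficient condition for uniqueness when the adversary pays a penalty that makes its problem strongly concave. That robustness can improve welfare was observed in [9] and [11].

For the model of [1], we address three questions. 1) Which condition makes the RNE unique, and can it be weakened? 2) Does power control admit a condition that depends on neither the SNR nor the radii? 3) How do strategies and utilities at an RNE compare with those at the NE?

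The first answer involves the curvature of the utility in the observation, which the nominal condition ignores. Theorem 1 gives the corrected condition and answers the third question. Theorem 2 shows that the constants in all three parts of Theorem 1 are optimal when the numbers of users and dimensions are unrestricted. Its examples also refute the three conclusions of [1, Theorem 2] as stated. Theorem 3 answers the second question: the exact threshold over all power control games with masks is $\rho(M)\le\sqrt3/2$. If the minimum powers are zero and every peak SNR is at least 10 dB, this threshold is more than 100 times the largest value of $\rho(M)$ that the hypothesis of [1] permits.

Sections II and III describe the nominal and robust games. Section IV treats general utilities, Section V treats power control, and Section VI gives distributed algorithms. Section VII concludes. The longer proofs are in the appendices.

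## II. System Model

There are $N$ users and $K$ dimensions. User $n$ chooses $a_n$ from the nonempty compact set
$$
\mathcal A_n=\Big\{a\in\mathbb R^K:\ a_{n,k}^{\min}\le a^k\le a_{n,k}^{\max},\ \ \sum_k a^k\le a_n^{\max}\Big\}.
$$
Its observation and utility are
$$
f_n^k(a_{-n})=\sum_{m\ne n}x_{nm}^k a_m^k+y_n^k,\qquad v_n(a_n,f_n)=\sum_k v_n^k(a_n^k,f_n^k).
$$
Norms are Euclidean or spectral, and inequalities between vectors are componentwise. Let $M_{nm}=\max_k|x_{nm}^k|$ for $m\neq n$, and $M_{nn}=0$. Then
$$
\|f_n(a_{-n})-f_n(a'_{-n})\|\le\sum_m M_{nm}\|a_m-a'_m\|. \tag{1}
$$

Let $\mathcal D_n$ be a convex set containing all observations of user $n$, including the perturbed ones of Section III. We assume the following on $\mathcal A_n\times\mathcal D_n$.

**A1)** $v_n$ is twice continuously differentiable, nondecreasing in $a_n$, and nonincreasing in $f_n$.

**A2)** $-\nabla^2_{aa}v_n\succeq\alpha_nI$ and $\|\nabla^2_{af}v_n\|\le\beta_n$, where $\alpha_n,\beta_n>0$.

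**A3)** $0\preceq\nabla^2_{ff}v_n\preceq\gamma_nI$, where $\gamma_n\ge0$.

The nominal best response is $B_n(f)=\arg\max_{a\in\mathcal A_n}v_n(a,f)$. An NE is a profile $a^*$ with $a_n^*=B_n(f_n(a^*_{-n}))$ for all $n$. Its utilities are denoted by $v_n^*$, and its social utility by $v^*=\sum_n v_n^*$. Put
$$
\Lambda=\operatorname{diag}(\beta_n/\alpha_n),\qquad \Gamma=\Lambda M.
$$

**Remark 1.** The matrix with diagonal entries $\alpha_n$ and off-diagonal entries $-\beta_nM_{nm}$ is a $P$-matrix exactly when $\rho(\Gamma)<1$. The matrix $\Upsilon$ of [1] has the same form, but uses the exact extreme values of the second derivatives of the nominal game. It is therefore entrywise at least as large, with nonpositive off-diagonal entries. Hence $\rho(\Gamma)<1$ implies that $\Upsilon$ is a $P$-matrix, which is the hypothesis of [1, Theorem 2].

## III. Robust Games

User $n$ allows for an error $e$ in its observation, with $\|e\|\le\varepsilon_n$. By A1, replacing $e$ by its positive part cannot raise the utility. The worst case over the ball is thus the worst case over
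$$
\mathcal E_n=\{e\ge0:\ \|e\|\le\varepsilon_n\}.
$$
We write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)^T$. For $f+\mathcal E_n\subseteq\mathcal D_n$, the worst-case utility and the robust best response are
$$
\Psi_n(a,f)=\min_{e\in\mathcal E_n}v_n(a,f+e),\qquad R_n(f)=\arg\max_{a\in\mathcal A_n}\Psi_n(a,f).
$$

**Definition 1.** A profile $\tilde a^*$ is an RNE if $\tilde a_n^*=R_n(f_n(\tilde a^*_{-n}))$ for all $n$. Its utilities are $\tilde u_n^*=\Psi_n(\tilde a_n^*,f_n(\tilde a^*_{-n}))$, and its social utility is $\tilde u^*=\sum_n\tilde u_n^*$.

## IV. RNE Analysis: Existence and Uniqueness Conditions

### A. Existence of the RNE

Existence is known [1]. We recall the argument because we need its saddle points.

**Lemma 1.** The map $R_n$ is single-valued and continuous, and an RNE exists. For each $f$, the function $(a,e)\mapsto v_n(a,f+e)$ has a saddle point on $\mathcal A_n\times\mathcal E_n$. Every saddle point satisfies $a=R_n(f)=B_n(f+e)$.

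*Proof.* The function $\Psi_n$ is continuous. It is also strongly concave in $a$, being a minimum of $\alpha_n$-strongly concave functions. Its maximizer is therefore unique and continuous in $f$, and Brouwer's theorem gives an RNE. A continuous concave–convex function on a product of compact convex sets has a saddle point. The first component of any saddle point maximizes both $\Psi_n(\cdot,f)$ and $v_n(\cdot,f+e)$. ∎

### B. RNE's Uniqueness Condition

The worst-case error moves with the observation, and this can make a robust user react more strongly than a nominal one. Define
$$
\kappa_n=\frac{\beta_n+\sqrt{\beta_n^2+\alpha_n\gamma_n}}{2\alpha_n},\qquad \widetilde\Gamma=\operatorname{diag}(\kappa_n)\,M. \tag{2}
$$

**Lemma 2.** The map $B_n$ is $(\beta_n/\alpha_n)$-Lipschitz, and $R_n$ is $\kappa_n$-Lipschitz.

*Proof.* See Appendix A. ∎

**Theorem 1.** Assume A1–A3 and $\rho(\Gamma)<1$. Then the NE is unique, and the following hold.

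1. If $\rho(\widetilde\Gamma)<1$, the RNE is unique.
2. If $M\Lambda\varepsilon\le\frac12\varepsilon$, every RNE satisfies $\tilde u_n^*\le v_n^*$ for every user $n$.
3. For every RNE, the distances $d_n=\|\tilde a_n^*-a_n^*\|$ satisfy
$$
d\le\bar d:=(I-\Gamma)^{-1}\Lambda\varepsilon .
$$

*Proof.* See Appendix B. ∎

The radii enter part 1 only through the set on which A2 and A3 must hold. Its proof also applies to nonseparable utilities and to arbitrary compact convex strategy and error sets. If the utilities are affine in the observations, then $\widetilde\Gamma=\Gamma$ and the nominal condition suffices.

### C. Sharpness of the Conditions

**Theorem 2.** Among games satisfying A1–A3, with $K$ unrestricted, the following hold.

1. Take any $\alpha_n,\beta_n>0$, $\gamma_n\ge0$ and nonnegative $M$ with zero diagonal such that $\rho(\widetilde\Gamma)>1$. Some game with these data and positive radii has at least two RNEs.
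2. For every $\theta>\frac12$, some game with positive radii has $\rho(\widetilde\Gamma)=0$, $M\Lambda\varepsilon\le\theta\varepsilon$ and $\tilde u^*>v^*$.
3. Take any data with $\rho(\Gamma)<1$ and any radii. There are games with these data and radii that have an RNE with $d$ arbitrarily close to $\bar d$.

*Proof.* See Appendix C. ∎

For example, take two users with $\alpha_n=\beta_n=1$, $\gamma_n=8$ and $M_{12}=M_{21}=h$. Then $\kappa_n=2$. The RNE is always unique for $h<\frac12$ and can be nonunique for every $h>\frac12$, although $\Upsilon$ is a $P$-matrix for all $h<1$.

**Remark 2.** This example refutes the first conclusion of [1, Theorem 2], and part 2 refutes the second. The third is the bound $\|a^*-\tilde a^*\|\le\|\varepsilon\|/c_{\rm sm}$, where $c_{\rm sm}$ is the strong monotonicity constant of the nominal game. Multiplying all utilities by a large constant leaves both equilibria fixed and makes this bound arbitrarily small. It therefore fails for suitable multiples of the games in part 3 with $M=0$ and $\varepsilon\ne0$.

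## V. Logarithmic Utility Function

The *power control game* is the ACG with
$$
v_n^k(a,f)=\log(1+a/f),\qquad a_{n,k}^{\min}\ge0,\qquad x_{nm}^k\ge0,\qquad y_n^k>0 .
$$
Here $x_{nm}^k$ and $y_n^k$ are the cross gains and noise powers divided by the direct gain, and $a_{n,k}^{\max}$ is a spectral mask. Assumptions A1–A3 hold on every compact convex set of positive observations, so $R_n$ is defined on $(0,\infty)^K$. The constants in (2) deteriorate as the SNR grows. The next lemma replaces them by an absolute constant.

**Lemma 3.** In the power control game, for all masks, budgets and radii, and all distinct $f,f'\in(0,\infty)^K$,
$$
\|R_n(f)-R_n(f')\|<\frac{2}{\sqrt3}\,\|f-f'\| .
$$

*Proof.* See Appendix D. ∎

The proof rests on the positivity of the nominal interference. It forces the worst-case error in each sub-channel to be smaller than the perturbed interference there, which limits how fast the error can move.

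**Theorem 3.** For the power control game, the following hold.

1. If $\rho(M)\le\sqrt3/2$, the RNE is unique for all noise powers, masks, budgets and radii.
2. For every $h>\sqrt3/2$, there is a game with $\rho(M)\le h$ and at least three RNEs. Its numbers of users and sub-channels depend on $h$.
3. If $\rho(M)<1$, the NE is unique and every RNE satisfies $d\le(I-M)^{-1}\varepsilon$. If also $M\varepsilon\le\frac12\varepsilon$, then $\tilde u_n^*\le v_n^*$ for every $n$.

*Proof.* See Appendix E. ∎

Taking $h<1$ in part 2 shows that the classical condition $\rho(M)<1$ does not carry over to the robust game. Part 2 also shows that the constant in Lemma 3 is optimal.

**Remark 3.** To compare with [1], let $a^{\min}_{n,k}=0$. Let $S=\min_{n,k}\min\{a_{n,k}^{\max},a_n^{\max}\}/y_n^k$ be the smallest peak SNR. For every $k$,
$$
\Upsilon_{nn}\le\big((1+S)y_n^k\big)^{-2},\qquad |\Upsilon_{nm}|\ge x_{nm}^k/(y_n^k)^2 .
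$$
So $\Upsilon$ can be a $P$-matrix only if $\rho(M)<(1+S)^{-2}$. When $S\ge0.075$, Theorem 3 therefore covers every power control game that meets the hypothesis of [1]. At $S=10$ that hypothesis requires $\rho(M)<0.0083$, while Theorem 3 allows $\rho(M)=0.866$.

## VI. Distributed Algorithms

In the best response algorithm, an updating user measures $f_n$ and plays $R_n(f_n)$. The algorithm is *totally asynchronous* if every user updates infinitely often and may use outdated strategies of the others, provided that their time stamps tend to infinity [14]. In the proximal algorithm of [1], all users compute
$$
a_n(t+1)=\arg\max_{a\in\mathcal A_n}\Big\{\Psi_n\big(a,f_n(a_{-n}(t))\big)-\tfrac12\|a-a_n(t)\|^2\Big\}. \tag{3}
$$

**Theorem 4.** Suppose that (i) A1–A3 hold and $\rho(\widetilde\Gamma)<1$, or (ii) the game is a power control game with $\rho(M)<\sqrt3/2$. Then totally asynchronous best responses converge to the RNE from every feasible starting point, and simultaneous best responses converge geometrically. In case (i), iteration (3) also converges geometrically.

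*Proof.* See Appendix F. ∎

The convergence statement [1, Theorem 4] requires the mixed third derivatives of the utilities to vanish. No condition on third derivatives is needed here.

## VII. Conclusions

Under A1–A3, the uniqueness condition for the robust game is obtained from the nominal one by replacing $\beta_n/\alpha_n$ with $\kappa_n$, and no smaller replacement works in general. For power control, Euclidean uncertainty of arbitrary size lowers the guaranteed range of $\rho(M)$ from $[0,1)$ to exactly $[0,\sqrt3/2]$.

We have not decided the boundary case $\rho(\widetilde\Gamma)=1$ for general utilities. Our extremal power control games use many users, many sub-channels and binding masks. The best threshold for a fixed network size, or without masks, remains open.

## Appendix A: Proof of Lemma 2

We drop the index $n$. Let $(a,e)$ and $(a',e')$ be saddle points for $f$ and $f'$. Put $g=f+e$ and $g'=f'+e'$, and let $\Delta$ denote a primed quantity minus the unprimed one.

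Let $P$, $H$ and $C$ be the averages of $-\nabla^2_{aa}v$, $\nabla^2_{af}v$ and $\nabla^2_{ff}v$ over the segment from $(a,g)$ to $(a',g')$. Then $P\succeq\alpha I$, $\|H\|\le\beta$, $0\preceq C\preceq\gamma I$, and
$$
\Delta\nabla_av=-P\Delta a+H\Delta g,\qquad \Delta\nabla_fv=H^T\Delta a+C\Delta g .
$$
The optimality conditions of $a$ and $a'$ add up to $\Delta a^T\Delta\nabla_av\ge0$, that is,
$$
\Delta a^TP\Delta a\le\Delta a^TH\Delta g. \tag{4}
$$
This step uses only $a=B(g)$ and $a'=B(g')$, so it proves the claim for $B$.

The optimality conditions of $e$ and $e'$ add up to $(\Delta g-\Delta f)^T\Delta\nabla_fv\le0$. Hence
$$
\Delta a^TH\Delta g\le\Delta a^TH\Delta f+\Delta f^TC\Delta g-\Delta g^TC\Delta g\le\Delta a^TH\Delta f+\tfrac14\Delta f^TC\Delta f, \tag{5}
$$
where the last step completes the square in $\Delta g$. The term $\Delta a^TH\Delta g$ cancels between (4) and (5). This is the classical cancellation for saddle functions [13], and adversaries are treated as additional players in a similar way in [12]. We obtain
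$$
\alpha\|\Delta a\|^2\le\beta\|\Delta a\|\,\|\Delta f\|+\tfrac\gamma4\|\Delta f\|^2 .
$$
Since $\kappa$ is the positive root of $\alpha\kappa^2=\beta\kappa+\gamma/4$, it follows that $\|\Delta a\|\le\kappa\|\Delta f\|$. ∎

## Appendix B: Proof of Theorem 1

1) Let $\delta$ be the vector of the users' distances between two RNEs. Lemma 2 and (1) give $0\le\delta\le\widetilde\Gamma\delta$. Hence $\delta\le\widetilde\Gamma^j\delta\to0$. The same argument with $\Gamma$ shows that the NE is unique.

3) This is the usual perturbation estimate for a contraction. By Lemma 1, $\tilde a_n^*=B_n(f_n(\tilde a_{-n}^*)+e_n)$ with $\|e_n\|\le\varepsilon_n$. Lemma 2 and (1) give $d\le\Lambda(Md+\varepsilon)$. The matrix $(I-\Gamma)^{-1}=\sum_{j\ge0}\Gamma^j$ is nonnegative, so $d\le\bar d$.

2) By part 3,
$$
Md\le\sum_{j\ge1}(M\Lambda)^j\varepsilon\le\sum_{j\ge1}2^{-j}\varepsilon=\varepsilon .
$$
Let $f_n^*=f_n(a^*_{-n})$ and $\tilde f_n=f_n(\tilde a^*_{-n})$. By (1), the positive part $e$ of $f_n^*-\tilde f_n$ lies in $\mathcal E_n$. Since $\tilde f_n+e\ge f_n^*$,
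$$
\tilde u_n^*\le v_n(\tilde a_n^*,\tilde f_n+e)\le v_n(\tilde a_n^*,f_n^*)\le v_n^*. \qquad ∎
$$

## Appendix C: Proof of Theorem 2

Some offsets $y_n$ below are negative. They can be made positive by translating the second argument of the utility, which does not change the game.

### Part 1

Let $r=\rho(\widetilde\Gamma)>1$, and number the dimensions $0,1,\dots,J$. We first construct one user with two prescribed saddle points, dropping its index.

*The two points.* Let $\xi=1/(2\kappa)$, so that $\alpha=2\beta\xi+\gamma\xi^2$. Define $G>0$ by $\beta G=\alpha(1+1/J)-\beta\xi$. The strategy set is the box $[0,1]\times[0,1/J]^J$ with budget $1$. Put
$$
\begin{aligned}
a&=(0,1/J,\dots,1/J), & a'&=(1,0,\dots,0),\\
g'&=(\xi,G,\dots,G), & \Delta f&=(2r\xi,0,\dots,0),\\
\Delta e&=g'-\Delta f, & \Delta z&=-(\beta+\gamma\xi,\ \beta/J,\dots,\beta/J).
\end{aligned}
$$
Then
$$
\Delta z^T\Delta e=2(r-1)\xi(\beta+\gamma\xi)-\alpha/J .
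$$
Fix $J$ so large that this is positive for every user.

Both $\Delta e$ and $\Delta z$ lie in the plane of vectors whose last $J$ entries are equal. The entry of $\Delta e$ in dimension $0$ is negative and the others are positive. The plane therefore contains a strictly positive vector $w$ orthogonal to $\Delta e$. Write $\Delta z=s\Delta e+s'w$, where $s>0$. For large $T$, the four vectors
$$
e=Tw-\tfrac12\Delta e,\quad e'=Tw+\tfrac12\Delta e,\quad z=\Big(s-\frac{s'}{2T}\Big)e,\quad z'=\Big(s+\frac{s'}{2T}\Big)e'
$$
are strictly positive. They satisfy $z'-z=\Delta z$ and $\|e\|=\|e'\|$. We take this common norm as the radius.

*The utility.* Choose a $C^2$ function $\psi$ such that $\psi(t)=\gamma t^2/2$ for $t\le\xi$, and such that $0\le\psi''\le\gamma$ and $\psi'<\gamma\xi+z'^{\,0}$ everywhere. It suffices to let $\psi''$ fall to zero quickly after $\xi$. With $\Sigma=\operatorname{diag}(1,-1,\dots,-1)$, define
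$$
v(b,g)=c\,\mathbf 1^Tb-\tfrac\alpha2\|b-a\|^2+\beta(b-a)^T\Sigma g-z^Tg+\psi(g^0).
$$
This utility is separable and satisfies A2 and A3 everywhere. For $b$ in the box,
$$
-\partial v/\partial g^0\ge z^0-\beta-\psi'(g^0)>0,\qquad -\partial v/\partial g^k\ge z^k-\beta/J=z'^{\,k}>0\quad(k\ge1).
$$
For large $c$, it is also increasing in $b$ on any prescribed bounded set of observations. Thus A1 holds.

*The saddle points.* Direct differentiation gives
$$
\begin{aligned}
\nabla_bv(a,0)&=c\mathbf 1, & -\nabla_gv(a,0)&=z,\\
\nabla_bv(a',g')&=(c-\alpha+\beta\xi)\mathbf 1, & -\nabla_gv(a',g')&=z' .
\end{aligned}
$$
Both $a$ and $a'$ exhaust the budget. The vectors $z,z'$ are positive multiples of $e,e'$, which lie on the boundary of the ball. So $(a,e)$ is a saddle point for the observation $-e$, and $(a',e')$ is one for the observation $g'-e'=-e+\Delta f$. By Lemma 1,
$$
R(-e)=a,\qquad R(-e+\Delta f)=a'. \tag{6}
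$$

*The game.* By the Perron–Frobenius theorem, there is a nonzero $p\ge0$ with $\widetilde\Gamma p=rp$. Equivalently, $(Mp)_n=2r\xi_np_n$. Set $x_{nm}^0=M_{nm}$, and $x_{nm}^k=0$ for $k\ge1$.

If $p_n=0$, give user $n$ the strategy set $\{0\}$, any admissible utility and any positive radius. If $p_n>0$, take the user constructed above and multiply its strategy set and radius by $p_n$. Give it the utility $p_n^2v(b/p_n,g/p_n)$ and the offset $y_n=-p_ne$. This scaling preserves A1–A3.

By (6), the scaled strategies $a$ form one RNE, and the scaled strategies $a'$ form another.

### Parts 2 and 3

Let $\mathcal A_n$ be the box $[0,2P]^K$ with budget $KP$, where $P>\max_n\bar d_n$. Couple the users only in dimension $1$, with $x_{nm}^1=M_{nm}$ and $y_n^1=-P\sum_mM_{nm}$. For signs $s_n=\pm1$, let
$$
v_n(a,f)=c\,\mathbf 1^Ta-\tfrac{\alpha_n}2\|a\|^2+s_n\beta_n(a^1-P)f^1-w_nf^1,
$$
where $w_n>\beta_nP$ and $c$ is large. Then A1–A3 hold, and the worst-case error is always $(\varepsilon_n,0,\dots,0)$.

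A best response exhausts the budget and is constant over dimensions $2,\dots,K$. Put $\delta_n=a_n^1-P$ and $q=1-1/K$. For a perturbed observation $g$, user $n$ maximizes $-\alpha_n\delta_n^2/(2q)+s_n\beta_n\delta_ng^1$ over $|\delta_n|\le P$. Hence the NE is $\delta=0$. Likewise, the solution of
$$
\delta_n=s_nq\,\frac{\beta_n}{\alpha_n}\big(\varepsilon_n+(M\delta)_n\big),\qquad n=1,\dots,N,
$$
satisfies $|\delta_n|\le\bar d_n<P$ and is an RNE.

For part 3, take all $s_n=1$. Then $d\ge\delta=(I-q\Gamma)^{-1}q\Lambda\varepsilon$, which tends to $\bar d$ as $K\to\infty$.

For part 2, take $\alpha_n=\beta_n=\varepsilon_n=1$ and $\gamma_n=0$. Let $M_{n,n-1}=\theta$ for $n\ge2$, with all other entries zero. Let $s_{N-1}=-1$, and let all other signs be positive. At the RNE, the perturbed observation of user $N$ is
$$
g_N^1=1-\sum_{j=1}^{N-1}(q\theta)^j .
$$
Since $\theta>\frac12$, this is negative for large $K$ and $N$. Neither equilibrium depends on $w_N$, and $\tilde u^*-v^*$ equals $-w_Ng_N^1$ plus a term independent of $w_N$. It is therefore positive for large $w_N$. ∎

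## Appendix D: Proof of Lemma 3

We drop the user index and write sub-channel indices as subscripts. If the budget is zero, or is at least the sum of the masks, then $B$ and $R$ are constant. Otherwise $B(g)$ exhausts a positive budget, and its optimality conditions give the water-filling formula
$$
B(g)_k=[\mu-g_k]_{a_k^{\min}}^{a_k^{\max}},
$$
where the brackets denote clipping and $\mu$ is the water level. Thus $B(g)$ is the Euclidean projection of $-g$ onto the set of strategies that exhaust the budget, and $B$ is 1-Lipschitz [6]. This settles the case $\varepsilon=0$, so assume $\varepsilon>0$.

### Step 1: The saddle point

Let $(a,e)$ be a saddle point for $f$, and put $g=f+e$. The vector $z=-\nabla_gv(a,g)$ has entries
$$
z_k=\frac1{g_k}-\frac1{a_k+g_k}.
$$
It is nonnegative and nonzero. The optimality condition for $e$ says that $e$ maximizes the linear function $z^T(\cdot)$ over $\mathcal E$. Hence
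$$
e=tz,\qquad t=\varepsilon/\|z\| . \tag{7}
$$
The same argument shows that every minimizer of $v(a,f+\cdot)$ has norm $\varepsilon$. The minimizers form a convex set, so there is only one. The saddle point is therefore unique, and by compactness it depends continuously on $f$. Since $f>0$,
$$
e_k<g_k\quad\text{for all }k. \tag{8}
$$

### Step 2: The linearized equations

Let $F$ be a nonempty set of sub-channels on which $a_k+g_k$ has a common value $\mu$. Let $Q$ be the orthogonal projection onto the vectors that are supported on $F$ and sum to zero. Let $\Pi$ be the orthogonal projection onto $z^\perp$.

For a vector $p$, put $u=Qp$ and let $\nu$ be the mean of $p$ over $F$. Thus $p_k=u_k+\nu$ on $F$. When $(a,g)$ moves in the direction $(-u,p)$, the derivative of $z$ is $-Dp/t$, where $\tau=t/\mu^2$ and
$$
\begin{aligned}
(Dp)_k&=c_kp_k-\tau\nu, & c_k&=t/g_k^2 && (k\in F),\\
(Dp)_k&=c_kp_k, & c_k&=e_k\Big(\frac1{g_k}+\frac1{a_k+g_k}\Big) && (k\notin F).
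\end{aligned}
$$
By (7), the derivative of $e$ is $-\Pi Dp$. The derivative of $f=g-e$ is therefore
$$
\phi=(I+\Pi D)p .
$$
From $a\ge0$ and (8),
$$
0\le c_k<2\quad(k\notin F),\qquad c_k\ge\tau\ \text{ and }\ c_k-\sqrt{c_k\tau}=\frac{e_k}{g_k}<1\quad(k\in F). \tag{9}
$$
The matrix $D$ is symmetric. It is positive semidefinite, because $p^TDp=\sum_kc_kp_k^2-\tau|F|\nu^2\ge0$.

Put $r=Dp$. Substituting $p=\phi-\Pi r$ gives
$$
\|p\|^2+p^Tr=\|\phi\|^2+\phi^T(I-2\Pi)r .
$$
In particular $\phi=0$ forces $p=0$, so $I+\Pi D$ is invertible. The matrix $I-2\Pi$ is orthogonal, so the last term is at most $\|\phi\|\|r\|$. Hence, for every $\lambda>0$,
$$
\sum_k\Big(p_k^2+p_kr_k-\frac{r_k^2}\lambda\Big)\le\Big(1+\frac\lambda4\Big)\|\phi\|^2. \tag{10}
$$

### Step 3: The linear estimate

We claim that
$$
\|Qp\|^2<\tfrac43\|(I+\Pi D)p\|^2\qquad\text{for all }p\ne0. \tag{11}
$$
By invertibility, we may assume $u\ne0$. We will use (10) with some $\lambda\ge4/3$. For $k\notin F$, the summand is then at least $(1-c_k/2)(1+3c_k/2)p_k^2$, which is nonnegative by (9).

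For $k\in F$, consider the concave function of $c$
$$
q_k(c)=p_k^2+p_k(cp_k-\tau\nu)-\frac{(cp_k-\tau\nu)^2}{\lambda}-(2+\tau)u_k\nu .
$$
Since $\sum_{k\in F}u_k=0$, inequality (10) gives
$$
\sum_{k\in F}q_k(c_k)\le\Big(1+\frac\lambda4\Big)\|\phi\|^2. \tag{12}
$$
Write $w=c-\tau$ and $\eta=1-c/\lambda$. Expanding with $p_k=u_k+\nu$ yields the identity
$$
q_k(c)=(1+\tau\eta)u_k^2+w\eta\,p_k^2+\Big(1+\frac{w\tau}\lambda\Big)\nu^2. \tag{13}
$$
Let $\hat c=\max_{k\in F}c_k$.

*Case $\hat c<4/3$.* Take $\lambda=4/3$. At $c=c_k$ we have $w\ge0$ and $\tau\eta>0$. By (13), the left side of (12) exceeds $\|u\|^2$. This is (11).

*Case $\hat c\ge4/3$.* By (9), $\tau>(\hat c-1)^2/\hat c$. Consequently
$$
\hat c-\tau<2,\qquad 5\tau-3\hat c+4>\frac{2\hat c^2-6\hat c+5}{\hat c}>0. \tag{14}
$$
Take $\lambda=\tau+\hat c$. We bound $q_k$ at both ends of the interval $[\tau,\hat c]$.

At $c=\tau$ we have $w=0$ and $\eta\ge\frac12$. Thus $q_k(\tau)\ge(1+\tau/2)u_k^2$.

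At $c=\hat c$ we have $\eta=\tau/\lambda\le\frac12$, so $0\le w\eta\le1$ by (14). The last two terms of (13) then sum to at least $w\eta(p_k^2+\nu^2)\ge w\eta u_k^2/2$. Since $\tau+w/2=\lambda/2$,
$$
q_k(\hat c)\ge\big(1+\eta(\tau+w/2)\big)u_k^2=(1+\tau/2)u_k^2 .
$$

By concavity, the same bound holds at $c_k\in[\tau,\hat c]$. So (12) gives
$$
(1+\tau/2)\|u\|^2\le(1+\lambda/4)\|\phi\|^2 .
$$
The second inequality in (14) is equivalent to $1+\lambda/4<\frac43(1+\tau/2)$. This proves (11).

### Step 4: The global estimate

Fix $f$. Choose $f^j\to f$, with $f^j\ne f$, along which the quotient $\|R(f^j)-R(f)\|/\|f^j-f\|$ tends to its upper limit at $f$. By Step 1, the corresponding points $(a^j,g^j)$ converge to $(a,g)$. Also $g^j\ne g$, because $g$ determines $a=B(g)$, then $e$ through (7), and hence $f$.

Pass to a subsequence with two properties. First, $(g^j-g)/\|g^j-g\|$ converges to a unit vector $p$. Second, each entry $a_k^j$ is always at its lower bound, always at its upper bound, or always strictly between them. Let $F$ be the set of sub-channels of the last kind.

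If $F$ is empty, then $a^j=a$ and the quotient is zero. Otherwise $a^j+g^j$ is constant on $F$, and so is its limit $a+g$. The vector $a^j-a$ vanishes outside $F$ and sums to zero. Hence $a^j-a=-Q(g^j-g)$. The right side of (7) is a smooth function of $(a,g)$, so
$$
\frac{f^j-f}{\|g^j-g\|}\to(I+\Pi D)p .
$$
By (11), the upper limit of the quotient is less than $2/\sqrt3$.

This holds at every point of the convex set $(0,\infty)^K$, so $R$ is Lipschitz there. Along the segment from $f$ to $f'$, parametrized by arc length, $R$ is absolutely continuous with speed below $2/\sqrt3$ almost everywhere. Integration gives the strict inequality. ∎

## Appendix E: Proof of Theorem 3

Throughout this appendix, $\kappa=2/\sqrt3$.

### Parts 1 and 3

Let $\delta\ne0$ be the vector of distances between two RNEs. By Lemma 3 and (1), $\delta_n<\kappa(M\delta)_n$ whenever $\delta_n>0$. Hence $\kappa M\delta\ge\theta\delta$ for some $\theta>1$. Iterating gives $\rho(\kappa M)\ge\theta>1$, which contradicts the hypothesis of part 1.

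For part 3, recall from Appendix D that $B_n$ is 1-Lipschitz. The arguments of Appendix B for the NE, the distances and the utilities then apply with $\Lambda=I$.

### Part 2

We construct a ring in which all but two users amplify a perturbation by almost $\kappa$. Since $\kappa h>1$, we can fix an even $L\ge2$ with
$$
h^2(\kappa h)^L>2(L+2). \tag{15}
$$
The users are numbered $0,\dots,L+1$. There are *main* sub-channels $0,\dots,L+1$ and $J$ *extra* sub-channels. Below, $o(1)$ denotes a term whose norm tends to zero as $J\to\infty$ with $L$ fixed. All minimum powers are zero.

Let $\mathbf i_k$ be the $k$th coordinate vector, and define
$$
\omega_L=\mathbf i_{L+1},\qquad \omega_{n-1}=\tfrac12\mathbf i_n+\tfrac{\sqrt3}2\omega_n\quad(n=L,\dots,1).
$$
Each $\omega_n$ is a unit vector, positive on sub-channels $n+1,\dots,L+1$ and zero elsewhere.

*The amplifying users.* Fix $n\in\{1,\dots,L\}$ and let $s=1/J$. We use the notation of Appendix D. Put
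$$
z=\omega_n+\sqrt3\,\mathbf i_n+s\mathbf 1_{\rm extra},
$$
and let $F$ consist of sub-channels $n+1,\dots,L+1$ and all the extra ones. Define a reference point by
$$
\begin{aligned}
g_k&=1/(1+z_k), & a_k&=1-g_k && (k\in F),\\
g_k&=\sqrt3\,s(1+s), & a_k&=\sqrt3\,g_k^2/(1-\sqrt3\,g_k) && (k=n),\\
g_k&=2, & a_k&=0 && (0\le k<n).
\end{aligned}
$$
Then $z_k=1/g_k-1/(a_k+g_k)$ for every $k$. Let the mask equal the reference power on sub-channel $n$, and $1$ elsewhere. Let the budget be $\sum_ka_k$ and the radius be $\varepsilon_n=s\|z\|$.

For large $J$, the reference observation $f=g-sz$ is strictly positive, and $a_k+g_k<1$ at $k=n$. Thus $a=B(g)$ with water level $1$. The entries in $F$ are strictly inside their bounds, and all other entries are strictly clipped. So $B(g+p)=a-Qp$ for small $p$.

Consider the map $g'\mapsto f'=g'-\varepsilon_nz'/\|z'\|$, where $z'=-\nabla_gv(B(g'),g')$. It sends $g$ to $f$ and is smooth near $g$. Its derivative at $g$ is the invertible matrix $I+\Pi D$, with $t=s$. Moreover, $(B(g'),g'-f')$ is a saddle point for $f'$. By the inverse function theorem, $R_n$ is differentiable at $f$, with
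$$
R_n'(f)=-Q(I+\Pi D)^{-1}.
$$

The block of $D$ on $F$ has norm at most $4s$. Its diagonal entry at sub-channel $n$ is $2/(1+s)-3s$, and its remaining entries vanish. Also $\|s\mathbf 1_{\rm extra}\|^2=s$. Therefore
$$
D=2\mathbf i_n\mathbf i_n^T+o(1),\qquad z/\|z\|=\tfrac12\omega_n+\tfrac{\sqrt3}2\mathbf i_n+o(1).
$$
For $p=\kappa\omega_n+\frac13\mathbf i_n$, it follows that
$$
\Pi Dp=\tfrac16\mathbf i_n-\tfrac1{2\sqrt3}\omega_n+o(1),\qquad (I+\Pi D)p=\omega_{n-1}+o(1).
$$
Since $|F|\ge J$, we also have $Qp=\kappa\omega_n+o(1)$. For large $J$, $0\preceq D\preceq2I$, so (10) with $\lambda=2$ gives $\|(I+\Pi D)^{-1}\|\le\sqrt{3/2}$. Hence
$$
R_n'(f)\,\omega_{n-1}=-\kappa\omega_n+o(1),\qquad \|R_n'(f)\|\le\sqrt{3/2}. \tag{16}
$$

*The other two users.* Users $0$ and $L+1$ have radius zero. User $0$ has mask $2$ on the main sub-channels and budget $L+2$. User $L+1$ has mask $2$ on sub-channels $0$ and $L+1$, and budget $2$. Their other masks are zero. The reference strategy of each puts power $1$ on every sub-channel available to it.

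*The gains.* The only nonzero cross gains are
$$
x_{0,L+1}^0=h,\qquad x_{1,0}^k=h(\omega_0)_k,\qquad x_{n,n-1}^k=h\quad(2\le n\le k\le L+1).
$$
Each row of $M$ has one nonzero entry, which is at most $h$. So $\rho(M)\le h$.

*The noise.* The utility depends only on the ratios $a_k/g_k$. We may therefore multiply an amplifying user's masks, budget, radius and reference point by a common factor without changing $R_n'(f)$.

For $n=1,\dots,L$ in turn, choose this factor so large that, in every sub-channel, the reference observation of user $n$ exceeds the interference caused by the reference strategy of user $n-1$. Let $y_n>0$ be the difference. For users $0$ and $L+1$, choose positive noise powers that make their reference observations constant over the sub-channels. The reference profile is then an RNE.

*Three equilibria.* User $0$ depends on the others only through $\zeta\in[0,2]$, the power of user $L+1$ on sub-channel $0$. Starting from $\zeta$, apply the best responses of users $0,1,\dots,L+1$ in order. Let $T(\zeta)$ be the resulting power of user $L+1$ on sub-channel $0$. The map $T:[0,2]\to[0,2]$ is continuous, $T(1)=1$, and distinct fixed points give distinct RNEs.

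We differentiate at $\zeta=1$. The power of user $0$ on each of sub-channels $1,\dots,L+1$ has derivative $h/(L+2)$. The observation of user $1$ thus has derivative $h^2\omega_0/(L+2)$. By (16) and induction, the strategy of user $n\in\{1,\dots,L\}$ has derivative
$$
\frac{h(-\kappa h)^n}{L+2}\,\omega_n+o(1).
$$
When the interference of user $L+1$ on sub-channel $L+1$ rises, its power on sub-channel $0$ rises by half as much. Since $L$ is even,
$$
T'(1)=\frac{h^2(\kappa h)^L}{2(L+2)}+o(1).
$$
By (15), $T'(1)>1$ for large $J$. So $T(\zeta)<\zeta$ just below $1$, and $T(\zeta)>\zeta$ just above $1$. As $T(0)\ge0$ and $T(2)\le2$, there are further fixed points in $[0,1)$ and in $(1,2]$. ∎

## Appendix F: Proof of Theorem 4

Let $G=\widetilde\Gamma$ in case (i) and $G=(2/\sqrt3)M$ in case (ii). Fix $q\in(\rho(G),1)$ and put $w=(qI-G)^{-1}\mathbf 1>0$, so that $Gw\le qw$. By (1) and Lemma 2 or Lemma 3, the joint best response is a $q$-contraction in the norm $\max_n\|a_n\|/w_n$. This gives geometric convergence of simultaneous updates.

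The asynchronous case follows by the standard argument of [14]. Suppose that, from some time on, every strategy in use by or attributed to user $n$ is within $\delta w_n$ of $\tilde a_n^*$, for all $n$. Once every user has updated and all older data have expired, the same holds with $q\delta$ in place of $\delta$. Induction gives convergence.

For (3), repeat Appendix A with the term $-\frac12\|a-b\|^2$ added to the utility, for two centers $b$ and $b'$. This gives
$$
(1+\alpha)\|\Delta a\|^2\le\|\Delta a\|\|\Delta b\|+\beta\|\Delta a\|\|\Delta f\|+\tfrac\gamma4\|\Delta f\|^2 .
$$
Since $\beta+\gamma/(4\kappa)=\alpha\kappa$, either $\|\Delta a\|\le\kappa\|\Delta f\|$ or
$$
(1+\alpha)\|\Delta a\|\le\|\Delta b\|+\alpha\kappa\|\Delta f\| .
$$
Hence (3) is a contraction in the same norm, with modulus at most $\max_n(1+\alpha_nq)/(1+\alpha_n)<1$. ∎
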